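# How Many Digits of Least Squares Can a Sequence Model Compute?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model can solve $D$-dimensional least squares in context by running gradient descent with a state of $O(D)$ numbers, or by collecting the $D\times D$ Gram matrix and inverting it. We determine the best precision available at these two extremes and between them. Our setting is noiseless Gaussian regression with $N\ge 2D$ examples and large $D$. We allow unrestricted exact computation within each position, and count only the bits that pass through the sequence mixer.

For bidirectional recurrent models with $L$ layers and $S\ge CD\log D$ bits of state, the optimal number of correct digits of the regression vector is, up to absolute constants,
$$\frac LD\,\min\Big\{N\Big(1+\frac{LS}{D^2}\Big),\ S\Big\}.$$
For mixers that expose $B\ge CD\log N$ bits per position per layer, a class containing softmax attention and long convolutions with quantized inputs, the optimum is $\Theta(L^2B/D)$ when $L\le D$. Precision can therefore grow quadratically with depth, and at fixed bandwidth it cannot grow faster. In particular, for $N=\Theta(D)$, a recurrent state of $s\ge D$ numbers with $p\ge C\log D$ bits each reaches error $2^{-p}$ at optimal depth $\Theta(1+\min\{p,D/\sqrt s\})$.

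## 1. Introduction

Anonymous (2024) and Liu et al. (2025) observed that Transformers trained on noiseless linear regression stop far short of machine precision. They showed that gated convolutions can close this gap by running gradient descent, with a state of size $O(D)$ in a non-causal model or $O(D^2)$ in a causal one. They also showed that these state sizes are optimal for computing one gradient.

A solver need not compute gradients, however. Linear attention can run Newton's iteration, which doubles the number of correct digits at every step (Giannou et al., 2024), and a trained model might find some other method. This leaves the underlying question open: *given a depth, a state size and a context length, how many digits can any model compute?*

The closest known result concerns a single pass. With $O(D^2)$ bits of memory, a learner that sees each Gaussian example once obtains $O(N/D)$ digits (OpenAI, 2026). A deep bidirectional model has two further resources: it revisits the same examples in every layer, and its residual stream retains what earlier layers delivered. We determine what these resources are worth, up to absolute constants, on noiseless Gaussian prompts in large dimension.

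**A precision law for recurrent models.** For $N\ge2D$ and $S\ge CD\log D$, we prove matching bounds in all four parameters $N,D,L,S$ (Section 3). Gradient steps are optimal while the total state $LS$ is $O(D^2)$ bits. Beyond that threshold, the number of digits grows as $L^2$, until it is limited by the cost of transmitting the answer.

**A quadratic law for attention and long convolutions.** These mixers have no small recurrent state, so they need a separate argument. If each position exposes $B$ bits per layer, then no model computes more than $O(L^2B/D+L\log N)$ digits, even of a single prediction (Section 4). A mixer that can read all the exposed bits attains this bound when $N\ge2D$, $B\ge CD\log N$ and $L\le D$.

**The depth needed for machine precision.** Take $N=\Theta(D)$ with $N\ge 2D$, and a state of $D$ numbers with $p\ge C\log D$ bits each. Gradient descent reaches error $2^{-p}$ in $O(p)$ layers, and we show that this is optimal exactly when $p=O(\sqrt D)$. For larger $p$, $\Theta(\sqrt D)$ layers are necessary and sufficient (Section 5).

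The impossibility results hold on the training distribution itself, so they apply however the model is trained. The constructions use unrestricted position-wise maps. They show what the mixer permits, and we do not claim that small MLPs can express or learn them.

## 2. Background

We describe the two model classes and the task. Related work is discussed in Appendix A. Throughout, $c,C>0$ denote absolute constants, and $D$ exceeds an absolute constant.

### 2.1. Sequence model architectures

Position $i\le N$ holds an example $(x_i,y_i)$ exactly. Position $N+1$, the *readout*, holds no example and produces the answer. Each position remembers everything it has received. It may apply any Borel function to this information, and the function may depend on the layer and position. The two classes differ in how positions communicate.

**Recurrent mixers.** An *$(L,S)$-recurrent model* has $L$ layers, each consisting of a forward scan and a backward scan. During a scan, each position receives an $S$-bit state from one neighbor and passes an $S$-bit state to the other.

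Once their states are stored in $S$ bits, this class contains bidirectional RNNs, state space models, linear attention, and gated convolutions whose filters are evaluated by a recurrence. It also contains the summation layers in the gradient descent constructions of Anonymous (2024).

**Cache mixers.** An *$(L,B)$-cache model* has $L$ layers. In each layer, every position publishes $B$ bits, computed from its example and the strings published in earlier layers. The readout sees all published strings.

This class contains softmax attention whose keys and values occupy $B$ bits per position per layer. It also contains BaseConv (Arora et al., 2023) with arbitrary filters, when the input to the convolution occupies $B$ bits per position. Queries, filters, MLPs and normalization layers may be exact.

Our impossibility results also hold for randomized models, by conditioning on the random seed.

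### 2.2. Least squares and in-context learning

We use the prompt distribution of Garg et al. (2022), scaled so that $\|w\|\approx1$:
$$x_i\sim\mathcal N(0,I_D),\qquad w\sim\mathcal N(0,I_D/D),\qquad y_i=x_i^\top w.$$
The vectors $w,x_1,\dots,x_N$ are independent. The readout returns an estimate $\hat w$. In the prediction version of the task, it returns an estimate $\hat y$ of $x_q^\top w$ for an independent query $x_q\sim\mathcal N(0,I_D)$.

We say that a model *computes $t$ digits* if $\|\hat w-w\|\le2e^{-t}$ with probability at least $1/2$. For $N\ge D$, the prompt determines $w$ almost surely, so all error is due to the model.

## 3. Identifying the precision limit of recurrent models

In this section we show that the optimal number of digits is of order
$$\Psi:=\frac LD\min\{N(1+\theta),\,S\},\qquad \theta:=\frac{LS}{D^2}.\tag{1}$$
The quantity $\theta$ is the number of bits per entry with which a $D\times D$ matrix can be transmitted over the whole depth.

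### 3.1. No recurrent model computes more than $O(\Psi)$ digits

**Theorem 3.1.** *Let $N\ge D$ and $S\ge D$. Every $(L,S)$-recurrent model satisfies*
$$\Pr\big[\|\hat w-w\|\le e^{-C\Psi}\big]\le e^{-cD}.$$

We divide the prompt into blocks of about $D/8$ examples and show that each visit to a block adds $O(1+\theta)$ digits. As in OpenAI (2026), we work backward from the answer and track how concentrated the probability of future success is, as a function of $w$.

The difficulty is that a revisited block is no longer Gaussian. Its earlier messages have confined it to some set, and the conditional law of its next message has the likelihood of that set in the denominator. This likelihood can be as small as $2^{-\Theta(LS)}$, and it can vary sharply with $w$. We show that, at the true $w$, it is rarely much smaller than the likelihood under noisy labels, at any relevant noise level. This lets us cancel all but an $O(1/D)$-th power of it, which is the source of the term $\theta$. The proof is in Appendix B.

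The theorem also bounds prediction error when the query is used only at the readout, after the last layer. Set $\hat w=\mathbb E_{x_q}[x_q\hat y]$. Bessel's inequality gives $\|\hat w-w\|^2\le\mathbb E_{x_q}(\hat y-x_q^\top w)^2$, so the mean squared error is at least $\frac12e^{-2C\Psi}$.

### 3.2. Constructions: recurrent models attain the limit

**Theorem 3.2.** *Let $N\ge2D$ and $S\ge CD\log D$. For every $L\ge1$, some $(L,S)$-recurrent model satisfies*
$$\Pr\big[\|\hat w-w\|\le2e^{-c\Psi}\big]\ge1-e^{-cD}.$$

For small $\theta$, a scan takes one gradient step per block. For large $\theta$, the first half of the network moves a rounded copy of each block's design matrix into the last position of that block. The second half uses these copies for iterative refinement. Depth increases both the accuracy of the copies and the number of times they are used, which explains the factor $L^2$. Details are in Appendix D.

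Under the assumptions of Theorem 3.2, and when $N\le S$, the law has three regimes.

| Depth | Optimal digits, up to constants | Attained by |
|---|---|---|
| $L\le D^2/S$ | $NL/D$ | block gradient steps |
| $D^2/S\le L\le D^2/N$ | $NL^2S/D^3$ | refinement with stored matrices |
| $L\ge D^2/N$ | $LS/D$ | refinement that fills the state with new digits |

## 4. Attention and long convolutions obey a quadratic bound

A cache mixer lets every position speak in every layer, so its total bandwidth grows with $N$. Nevertheless, context length has only a logarithmic effect on the precision it permits.

**Theorem 4.1.** *Let $N\ge D$ and $B\ge1$, and set*
$$\varepsilon=\exp\big(-C(L^2B/D+L\log N)\big).$$
*Every $(L,B)$-cache model satisfies*
$$\Pr\big[\|\hat w-w\|\le\varepsilon\big]\le\tfrac1{10}\qquad\text{and}\qquad\Pr\big[|\hat y-x_q^\top w|\le\varepsilon\big]\le\tfrac1{10}.$$
*This holds even if every position knows $x_q$ from the start.*

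A position that has published $LB$ bits is almost insensitive to changes in $w$ that are $e^{O(LB/D)}\operatorname{poly}(N)$ times smaller than the current uncertainty. Positions in the same layer publish simultaneously, so they cannot compound their gains. Appendix C turns these two observations into an induction over layers.

**Theorem 4.2.** *Let $N\ge2D$, $B\ge CD\log N$ and $L\le D$. Some $(L,B)$-cache model satisfies*
$$\Pr\big[\|\hat w-w\|\le2e^{-cL^2B/D}\big]\ge1-e^{-cD}.$$

In this range the optimum is therefore $\Theta(L^2B/D)$ digits. The construction, given in Appendix D, lets each position read the entire cache. We do not claim that a fixed number of attention heads suffices for it.

## 5. Reaching machine precision

### 5.1. Depth versus state size

Suppose that the state consists of $s$ numbers of $p$ bits each, and that the target is the working precision $2^{-p}$.

**Corollary 5.1.** *Let $N\ge2D$, $s\ge D$ and $p\ge C\log D$. The least $L$ for which an $(L,sp)$-recurrent model achieves $\|\hat w-w\|\le2^{-p}$ with probability at least $1/2$ is*
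$$\Theta\Big(1+\min\Big\{\frac{Dp}{N},\ \sqrt{\frac{D^3}{Ns}}\Big\}\Big).$$

*Proof.* By Theorems 3.1 and 3.2, $\Psi\ge cp$ is necessary and $\Psi\ge Cp$ is sufficient. Here
$$\Psi=\min\Big\{\frac{NL}D+\frac{NL^2sp}{D^3},\ \frac{Lsp}D\Big\}.$$
The second entry is at least $Lp$, so it is large enough at constant depth. The first is of order at least $p$ exactly when one of its two terms is. ∎

For $N=\Theta(D)$, the optimal depth is $\Theta(1+\min\{p,D/\sqrt s\})$. Enlarging the state gains only a constant factor over gradient descent until $s$ reaches about $D^2/p^2$. For large $p$, matching the $O(\log p)$ depth of Newton's iteration requires $s=\Omega(D^2/\log^2p)$.

### 5.2. Causal models and iterated models

**Corollary 5.2.** *Let $N,S\ge D$.*

1. *An $(L,S)$-recurrent model with only forward scans computes $O\big(\frac ND(1+\frac{LS}{D^2})\big)$ digits.*
2. *An algorithm that makes $P$ passes over the prompt with $S$ bits of memory, and answers from its final memory, computes $O\big(\frac{PN}D(1+\frac{PS}{D^2})\big)$ digits.*

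*Proof.* A stack of $L$ forward scans can be evaluated as one scan with an $LS$-bit state. A pass can be simulated by one layer, whose backward scan returns the memory to the first position. Apply Theorem 3.1 in each case. ∎

Under the assumptions of Theorem 3.2, causality thus costs a factor $\Omega(L)$ in digits whenever $N(1+\theta)\le S$. The second statement covers a causal recurrent model applied repeatedly to the same prompt, with its current estimate counted as part of the memory.

## 6. Conclusion

On noiseless Gaussian prompts, the bits passing through the mixer determine the attainable precision up to constants, in the ranges of Theorems 3.2 and 4.2. At fixed bandwidth, depth can raise the number of digits quadratically. The exponential growth of Newton's iteration can be sustained only by increasing the bandwidth with the target precision.

These are large-dimension results. They do not explain the plateaus observed when wide models are trained at $D=5$. Finding the optimal precision when the position-wise networks are also limited in size remains open.

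## A. Extended background

### A.1. Standard estimates

We use the following facts. For the first two, see Vershynin (2018, Sections 7.3 and 4.4).

- **(F1)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.
- **(F2)** A $2D\times D$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C\sqrt D$, except with probability $2e^{-D}$.
- **(F3)** The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$.
- **(F4)** A uniform unit vector in $\mathbb R^D$ lies within distance $t$ of a given unit vector with probability at most $t^{D-1}$.

Write $\mathcal B(z,r)$ for a closed Euclidean ball in $\mathbb R^D$. Let $\operatorname{vol}$ be Lebesgue measure, normalized so that $\operatorname{vol}\mathcal B(z,r)=r^D$. By (F3), the law of $w$ has density at most $e^{D/2}$ with respect to $\operatorname{vol}$. By (F1), $\Pr[\|w\|>2]\le e^{-cD}$.

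### A.2. Related work

**In-context least squares.** Weight constructions are known for gradient descent (Von Oswald et al., 2023; Anonymous, 2024; Liu et al., 2025) and Newton's iteration (Fu et al., 2023; Giannou et al., 2024). They are stated in exact arithmetic, so their rates do not conflict with our bounds. Communication arguments have been used to limit sequence models on other tasks (Sanford et al., 2023; Arora et al., 2024; Zubić et al., 2026).

**Memory and precision.** Sharan et al. (2019) proved a one-pass sample bound of order $D\log\log(1/\varepsilon)$ for subquadratic memory and slightly noisy labels. Dagan et al. (2019) proved quadratic one-pass space bounds for linear prediction.

OpenAI (2026) proved the one-pass bound $\Omega(D\log(1/\varepsilon))$ for exact labels, $O(D^2)$ bits of memory and a uniform unit signal. Apart from the prior and the explicit dependence on memory, this is the case $L=1$ of Theorem 3.1. The backward induction, the concentration norm (2), and Lemma B.2 come from that paper. Its moment calculation in turn builds on Sharan et al. and on classical projection estimates. Our addition is Lemma B.3 and its use in (5), which allow examples to be reused.

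**Distributed optimization.** Arjevani and Shamir (2015) proved round lower bounds under a structural assumption on the algorithm. They asked for multi-round bounds without that assumption, and noted that their instances do not arise from randomly partitioned data. Theorem B.1 needs no structural assumption and uses i.i.d. data, although it does not address dependence on the condition number.

Vempala et al. (2019) and Ghadiri et al. (2024) study total communication for regression. Dereziński et al. (2026) and Shamir (2026) prove optimal lower bounds for algorithms restricted to matrix-vector products. None of these results gives the tradeoff (1).

**Classical tools.** Our constructions use iterative refinement (Wilkinson, 1963). Both impossibility proofs use the rectangle property of communication protocols (Kushilevitz and Nisan, 1997). Lemma C.1 is a quantitative form of the familiar smoothing effect of averaging over hyperplanes.

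## B. Proof of Theorem 3.1

### B.1. Reduction to a protocol

Let $n=\lfloor D/8\rfloor$, so that $D/n\le9$. Consider $K$ players, each holding $n$ examples $(X,Xw)$. The matrices $X\in\mathbb R^{n\times D}$ are independent and standard Gaussian.

The players write on a public board in $T$ turns. The schedule and message lengths are fixed. Each message is a Borel function of the speaker's examples and the board, and $\hat w$ is a function of the final board.

**Theorem B.1.** *Suppose that $K\le T\le D^2$ and that each player writes at most $m$ bits in total. Then*
$$\Pr\Big[\|\hat w-w\|\le\exp\big(-40T(1+m/D^2)\big)\Big]\le e^{-cD}.$$

*Proof of Theorem 3.1 from Theorem B.1.* The readout receives $LS$ bits, so $\hat w$ takes at most $2^{LS}$ values. Hence
$$\Pr[\|\hat w-w\|\le\varepsilon]\le2^{LS}e^{D/2}\varepsilon^D.$$
For $\varepsilon=e^{-3LS/D}$, this is at most $e^{-D}$. This settles the case $S\le N(1+\theta)$.

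Otherwise $N\theta<S$, which means $NL<D^2$. Divide the prompt among $K=\lceil N/n\rceil\le10N/D$ players in consecutive blocks, padding the last block with unused examples. In every scan, each player publishes the state leaving its block. The readout receives only published states, so its messages and its answer are functions of the board.

This protocol has $m=2LS$ and $T=2LK\le20D\le D^2$. Theorem B.1 gives the required exponent $O\big(\frac{LN}D(1+\theta)\big)$. ∎

### B.2. A projection estimate

Let $\Omega=\{(X,y):\|X\|\le2\sqrt D\}$. For a Borel set $A\subseteq\mathbb R^{n\times D}\times\mathbb R^n$, define
$$F_A(w)=\Pr_X[(X,Xw)\in A],\qquad Q_{z,r}(A)=\Pr_{X,\xi}[(X,Xz+r\xi)\in A].$$
Here $\xi$ is independent of $X$ and uniform in the ball of radius $2\sqrt D$ in $\mathbb R^n$. Thus $F_A$ is a likelihood under exact labels, and $Q_{z,r}$ is a law with label noise at scale $r$.

For Borel $h:\mathbb R^D\to[0,1]$, define
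$$\|h\|_*=\sup_{z\in\mathbb R^D,\ r>0}\ r^{-D/2}\int_{\mathcal B(z,r)}h\,d\!\operatorname{vol}.\tag{2}$$

The next estimate is due to OpenAI (2026). We prove the form that we need.

**Lemma B.2.** *If $\|h\|_*\le H$ and $A\subseteq\Omega$ is Borel, then for all $z$ and $r>0$,*
$$\int_{\mathcal B(z,r)}F_A\,h\,d\!\operatorname{vol}\le e^{2D}Hr^{D/2}\,Q_{z,r}(A)^{1-1/n}.$$

*Proof.* Change variables by $w\mapsto(w-z)/r$ and $y\mapsto(y-Xz)/r$, and divide by $Hr^{D/2}$. It then suffices to show that
$$\int F_A\,d\nu\le e^{2D}Q_{0,1}(A)^{1-1/n}$$
for every measure $\nu$ on the unit ball that gives mass at most $t^{D/2}$ to each ball of radius $t$.

Let $V$ be an affine subspace of dimension at most $n$. For $t\le1$, the points of the unit ball within distance $t$ of $V$ are covered by $(3/t)^n$ balls of radius $2t$. Their mass is therefore at most $3^n2^{D/2}t^{D/2-n}$. Since $D/2-2n\ge n$,
$$\int\operatorname{dist}(w,V)^{-n}\,d\nu\le1+3^n2^{D/2}\,n\int_0^1t^{D/2-2n-1}\,dt\le e^D.\tag{3}$$

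Let $\varphi_\delta$ be the density of $\mathcal N(0,\delta^2I_n)$, and set $f_\delta(X,y)=\int\varphi_\delta(y-Xw)\,d\nu(w)$. For fixed $w_1,\dots,w_n$, the quantity
$$\mathbb E_X\int\prod_{i=1}^n\varphi_\delta(y-Xw_i)\,dy$$
is the density at zero of $\big(X(w_i-w_1)+\eta_i-\eta_1\big)_{i=2}^n$, where the $\eta_i$ are independent with density $\varphi_\delta$.

This array has $n$ independent Gaussian rows. The covariance of each row dominates the Gram matrix $G$ of the vectors $w_i-w_1$. The density at zero is thus at most
$$\det(G)^{-n/2}=\prod_{i=2}^n\operatorname{dist}\big(w_i,\operatorname{aff}(w_1,\dots,w_{i-1})\big)^{-n}.$$
Integrating $w_n,w_{n-1},\dots,w_1$ in turn and using (3), we get $\mathbb E_X\int f_\delta^n\,dy\le e^{Dn}$.

As $\delta\to0$, the measures with densities $f_\delta$ converge weakly to the measure $A\mapsto\int F_A\,d\nu$. By weak compactness in $L^n$, this limit has a density of $L^n$ norm at most $e^D$. On $\Omega$, it is supported where $\|y\|\le2\sqrt D$. By (F3), that ball has Lebesgue volume at most $(72\pi e)^{n/2}\le e^D$. Hölder's inequality completes the proof. ∎

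### B.3. Likelihoods of reused examples

Set
$$M=D+\frac mD,\qquad\varepsilon=e^{-40MT/D},\qquad\tau=2^{-m}e^{-D}.$$
Let $\mathcal R$ be the set of powers of two in $[\varepsilon,8]$. Since $T\le D^2$ and $D$ is large, $|\mathcal R|\le4+58MD\le e^M$.

Modify the protocol so that a player whose data lie outside $\Omega$ aborts it at its first turn. By (F1), an abort has probability at most $2Ke^{-D/5}$. From now on, a *prefix* is a partial transcript containing no abort.

For a prefix $\pi$, let $A_k^\pi$ be the set of data with which player $k$ would write its messages in $\pi$, given the messages preceding them. The prefix occurs exactly when every player's data lie in its set. Given $w$, the players' data are independent, so
$$\Pr[\pi\mid w]=\prod_kF_{A_k^\pi}(w).\tag{4}$$

Let $j$ be the next speaker after $\pi$, and let $A=A_j^\pi$. Call $w$ *regular at $\pi$* if
$$F_A(w)\ge\tau\qquad\text{and}\qquad F_A(w)\ge e^{-2M}Q_{w,r}(A)\quad\text{for all }r\in\mathcal R.$$

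**Lemma B.3.** *For every $w$, the protocol reaches a prefix at which $w$ is not regular with probability at most $2Te^{-D}$.*

*Proof.* Fix a turn with speaker $j$, and fix the data of all other players. The prefix before this turn is then determined by the earlier messages of $j$. So there are at most $2^m$ possible prefixes. Their sets $A_j^\pi$ are disjoint, and each occurs with probability $F_{A_j^\pi}(w)$.

The sets that fail the first condition have total probability at most $2^m\tau=e^{-D}$. For fixed $r$, those that fail the second have total probability at most
$$e^{-2M}\sum_\pi Q_{w,r}(A_j^\pi)\le e^{-2M}.$$
Sum over $r\in\mathcal R$, average over the other players' data, and sum over the turns. ∎

### B.4. The backward induction

*Proof of Theorem B.1.* For a complete transcript $\pi$, set
$$h_\pi(w)=\mathbf 1\{\|w\|\le2,\ \|w-\hat w(\pi)\|\le\varepsilon\}.$$
For a shorter prefix with next speaker $j$, write $A=A_j^\pi$. For each possible next message $a$, write $A_a=A_j^{\pi a}$. The sets $A_a$ are disjoint subsets of $A\cap\Omega$. Define
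$$h_\pi(w)=\sum_a\frac{F_{A_a}(w)}{F_A(w)}\,h_{\pi a}(w)$$
if $w$ is regular at $\pi$, and $h_\pi(w)=0$ otherwise.

Each $h_\pi$ takes values in $[0,1]$ and vanishes outside $\mathcal B(0,2)$. By (4), the ratios above are the conditional probabilities of the next message. Hence, for $\|w\|\le2$, $h_\emptyset(w)$ is the probability that there is no abort, that $w$ is regular throughout, and that $\|\hat w-w\|\le\varepsilon$.

We claim that a prefix with $t$ turns remaining satisfies
$$\|h_\pi\|_*\le H_t:=e^{18Mt}\varepsilon^{D/2}.$$
For $t=0$, this follows from $\min(r,\varepsilon)^D\le(r\varepsilon)^{D/2}$.

Now let $t\ge1$. Balls of radius $r\le\varepsilon$ satisfy the bound because $h_\pi\le1$. Balls of radius $r\ge2$ satisfy it once $\mathcal B(0,2)$ does. So fix a ball $\mathcal B(z,r)$ with $\varepsilon\le r\le2$, and put $q=Q_{z,r}(A\cap\Omega)$.

By Lemma B.2, the induction hypothesis, and concavity over the at most $2^m$ messages,
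$$\sum_a\int_{\mathcal B(z,r)}F_{A_a}h_{\pi a}\,d\!\operatorname{vol}\le e^{2D}H_{t-1}r^{D/2}\,2^{m/n}q^{1-1/n}.$$
If $q=0$, then $h_\pi$ vanishes almost everywhere on the ball. Assume that $q>0$.

We next bound the denominator. Choose $r'\in\mathcal R\cap[2r,4r]$, and let $w\in\mathcal B(z,r)$. When $\|X\|\le2\sqrt D$, the ball of radius $2r\sqrt D$ about $Xz$ lies inside the ball of radius $2r'\sqrt D$ about $Xw$. Comparing the uniform densities on these balls gives
$$q\le4^nQ_{w,r'}(A)\le e^MQ_{w,r'}(A).$$
For regular $w$, it follows that
$$F_A(w)\ge\max\{\tau,\,e^{-3M}q\}\ge e^{-3M}\tau^{1/n}q^{1-1/n}.\tag{5}$$
The powers of $q$ cancel, and we obtain
$$\int_{\mathcal B(z,r)}h_\pi\,d\!\operatorname{vol}\le e^{2D+3M}(2^m/\tau)^{1/n}H_{t-1}r^{D/2}.$$
Since $(2^m/\tau)^{1/n}\le e^{13m/D+9}\le e^{13M}$, the claim follows.

Finally, the density bound on the prior gives
$$\mathbb E\,h_\emptyset(w)\le e^{D/2}2^{D/2}H_T=(2e)^{D/2}e^{-2MT}\le e^{-D}.$$
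Add the probabilities of an abort, of a failure of regularity, and of $\|w\|>2$. Because $K\le T\le D^2$, the total is at most $e^{-cD}$. ∎

## C. Proof of Theorem 4.1

In this appendix each position is treated separately. For Borel $A\subseteq\mathbb R^D\times\mathbb R$, write $F_A(w)=\Pr_x[(x,x^\top w)\in A]$.

### C.1. Messages about one example are insensitive to small changes

**Lemma C.1.** *For $m\ge0$ and $0<\eta\le1/2$, there is $\rho\in(0,1)$ with*
$$\log(1/\rho)\le C\big(m/D+\log(1/\eta)\big)$$
*such that the following holds. Let $v\sim\mathcal N(0,(1-\rho^2)I_D)$ and $v'=v+\rho g$, where $g$ is an independent standard Gaussian vector. For every family of at most $2^m$ disjoint Borel sets $A_j$, every $z\in\mathbb R^D$ and every $\sigma>0$,*
$$\sum_j\mathbb E\big|F_{A_j}(z+\sigma v')-F_{A_j}(z+\sigma v)\big|\le\eta.$$

*Proof.* Put $u=x/\|x\|$ and $R=4/\eta$. Define
$$f_j(x,t)=\mathbf 1\{(x,\,x^\top z+\sigma\|x\|t)\in A_j,\ |t|\le R\},\qquad \tilde F_j(v)=\mathbb E_xf_j(x,u^\top v).$$
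Replacing $F_{A_j}(z+\sigma\,\cdot)$ by $\tilde F_j$ changes the sum by at most $2/R=\eta/2$, by disjointness and Markov's inequality. Let $a_j=\mathbb E_x\int f_j(x,t)\,dt$. Disjointness also gives $\sum_ja_j\le2R$.

Expand $\mathbb E(\tilde F_j(v')-\tilde F_j(v))^2$ using independent copies $x,\bar x$, with directions $u,\bar u$. Set $r=u^\top\bar u$, and let $\delta\in(0,1)$. The integrand is at most one, so by (F4) the pairs with $|r|>1-\delta$ contribute at most $2(2\delta)^{(D-1)/2}$.

Fix a pair with $|r|\le1-\delta$. The expectation over $v,v'$ is a sum of four terms, with signs $+,-,-,+$, of the form
$$\iint f_j(x,t)f_j(\bar x,\bar t)\,\varphi_\Sigma(t,\bar t)\,dt\,d\bar t,$$
where $\varphi_\Sigma$ is a centered bivariate Gaussian density. One covariance is $\Sigma_0=\begin{pmatrix}1&r\\r&1\end{pmatrix}$. The other three are within $2\rho^2$ of it in operator norm.

If $\rho^2\le\delta/4$, all four covariances dominate $(\delta/2)I$. Fourier inversion then gives
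$$\|\varphi_\Sigma-\varphi_{\Sigma_0}\|_\infty\le\frac1{(2\pi)^2}\int_{\mathbb R^2}\rho^2\|\xi\|^2e^{-\delta\|\xi\|^2/4}\,d\xi=\frac{4\rho^2}{\pi\delta^2}.$$
The four terms would cancel if every covariance were $\Sigma_0$. Therefore
$$\mathbb E\big(\tilde F_j(v')-\tilde F_j(v)\big)^2\le\frac{4\rho^2}{\delta^2}a_j^2+2(2\delta)^{(D-1)/2}.$$
Taking square roots and summing over $j$,
$$\sum_j\mathbb E|\tilde F_j(v')-\tilde F_j(v)|\le\frac{4R\rho}\delta+2^{m+1}(2\delta)^{(D-1)/4}.$$
Choose $2\delta=(\eta\,2^{-m-3})^{4/(D-1)}$ and $\rho=\eta^2\delta/64$. Each term then equals $\eta/4$, and $\rho$ satisfies both required bounds. ∎

### C.2. Induction over layers

*Proof of Theorem 4.1.* Condition on $x_q$. The strings published by the readout are then functions of earlier strings, so we omit them. Apply Lemma C.1 with $m=LB$ and $\eta=1/(120LN^2)$.

Generate $w$ through approximations $w_0=0,w_1,\dots,w_L$ with independent increments
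$$w_{t+1}-w_t\sim\mathcal N\Big(0,\frac{\rho^{2t}(1-\rho^2)}DI\Big),\qquad w-w_L\sim\mathcal N\Big(0,\frac{\rho^{2L}}DI\Big).$$
Then $w-w_t\sim\mathcal N(0,\rho^{2t}I/D)$, independently of $w_t$.

For a transcript $\pi$ of the first $t$ layers, let $A_i^\pi$ be the set of examples consistent with the strings published by position $i$. As in (4), $\pi$ has conditional probability $\prod_iF_{A_i^\pi}(w)$. Let $E_t$ be the event that the realized transcript satisfies
$$F_{A_i^\pi}(w)\le(1+1/N)\,F_{A_i^\pi}(w_t)\qquad\text{for every }i\le N.\tag{6}$$
The event $E_0$ always holds.

We bound the probability that $E_t$ holds but position $i$ violates (6) after layer $t+1$. Its new set depends only on $\pi$ and on its own new string $a$. Call this set $A_i^{\pi,a}$.

On $E_t$, replacing $w$ by $w_t$ in the factors of the other positions costs at most $(1+1/N)^N\le e$. Also, if $\alpha>(1+1/N)\beta\ge0$, then $\alpha\le(N+1)|\alpha-\beta|$. The probability in question is therefore at most
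$$e(N+1)\ \mathbb E\sum_{\pi,a}\Big(\prod_{k\ne i}F_{A_k^\pi}(w_t)\Big)\big|F_{A_i^{\pi,a}}(w)-F_{A_i^{\pi,a}}(w_{t+1})\big|.\tag{7}$$

The product in (7) is the probability that auxiliary examples at the positions $k\ne i$, labeled using $w_t$, are consistent with $\pi$. Condition on $w_t$ and on these auxiliary examples. A compatible pair $(\pi,a)$ is determined by the strings of position $i$. So there are at most $2^{LB}$ such pairs, and their sets $A_i^{\pi,a}$ are disjoint.

The increments $w_{t+1}-w_t$ and $w-w_{t+1}$ are independent of this conditioning. Lemma C.1, with $z=w_t$ and $\sigma=\rho^t/\sqrt D$, bounds (7) by $e(N+1)\eta$. Summing over positions and layers gives
$$\Pr[E_L^c]\le eLN(N+1)\eta\le1/20.$$

On $E_L$, a transcript is at most $e$ times as likely as in the experiment where every label is generated from $w_L$. In that experiment, $w-w_L$ is independent of the answer and of $w_L$. We can therefore bound the success probabilities by the maximum of a Gaussian density.

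Using the first coordinate, $\|\hat w-w\|\le\varepsilon$ has probability at most $\varepsilon\sqrt D/\rho^L$ in that experiment. The event $|\hat y-x_q^\top w|\le\varepsilon$ has probability at most $\varepsilon\sqrt D/(\rho^L\|x_q\|)$, and $\mathbb E\|x_q\|^{-1}\le1$ for $D\ge3$.

With $\varepsilon=\rho^L/(60\sqrt D)$, both success probabilities in the original experiment are at most $1/20+e/60<1/10$. Finally,
$$\log(1/\varepsilon)\le CL\big(LB/D+\log(LN)\big),$$
and $\log L\le\log D+L/D\le\log N+LB/D$. This gives the stated exponent. ∎

## D. Constructions

### D.1. Two updates on a block

A *block* now consists of $2D$ consecutive examples, with design matrix $X$. For an integer $b\ge1$, let $\tilde X$ be $X$ with each entry rounded to the nearest multiple of $2^{-b}$. The entries of $X-\tilde X$ are independent and, by symmetry, centered.

Each construction uses $O(D)$ blocks. By (F1) and (F2), with probability at least $1-e^{-cD}$, we have $\|w\|\le2$ and every block used satisfies
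$$\tfrac14\sqrt D\le\sigma_{\min}(X)\le\|X\|\le3\sqrt D,\qquad\|X-\tilde X\|\le C2^{-b}\sqrt D.$$
We work on this event. Outside it, any value that overflows its allotted bits is replaced by zero.

A row of $\tilde X$ is a grid point whose grid cell lies in $\mathcal B(0,5\sqrt D)$. By (F3), it can be encoded in $(b+5)D$ bits.

Suppose that the positions of a block know an estimate $v$ with $\|v-w\|\le R$, where $R$ is a predetermined bound. They can compute the entries $r_i=y_i-x_i^\top v$ of the residual $r=X(w-v)$. Each update below produces $v^+$ with $\|v^+-w\|\le0.999\,\alpha R$, for the stated $\alpha$.

**Gradient update ($\alpha=0.996$).** Round the coordinates of each vector $x_ir_i/(9D)$ to multiples of $R/(1000D^{3/2})$. Sum the rounded vectors along the scan, and add the sum to $v$.

The eigenvalues of $X^\top X/(9D)$ lie in $[1/144,1]$, and rounding contributes at most $R/1000$. Hence
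$$\|v^+-w\|\le\big(1-\tfrac1{144}+\tfrac1{1000}\big)R\le0.999\,\alpha R.$$
Every partial sum has norm at most $2R$, so it needs $O(D\log D)$ bits.

**Refinement update ($\alpha=2^{-b/2}$).** Round each $r_i$ to a multiple of $2^{-b}R$, obtaining $\tilde r$. Each entry needs $O(b+\log D)$ bits. A position that knows $\tilde X$ and $\tilde r$ sets $v^+=v+\tilde X^\dagger\tilde r$.

If $b\ge b_0$ for a large enough absolute constant $b_0\ge5$, then $\sigma_{\min}(\tilde X)\ge\sqrt D/8$, and
$$\|v^+-w\|=\big\|\tilde X^\dagger\big(\tilde r-r+(X-\tilde X)(w-v)\big)\big\|\le C2^{-b}R\le0.999\,\alpha R.$$

### D.2. Recurrent construction

*Proof of Theorem 3.2.* We first describe a *sweep*. Suppose that all positions know $v_0$ with $\|v_0-w\|\le R$. A forward scan applies one update in each of the first $K$ blocks, carrying the difference $v-v_0$ in its state.

After the $k$-th update, round the coordinates of this difference to multiples of $\alpha^kR/(1000\sqrt D)$. The error is then at most $\alpha^kR$, and $\|v-v_0\|\le2R$. The remaining positions relay the final difference to the readout. A backward scan in the next layer makes it known to all positions.

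A sweep uses $O(D(Kb+\log D))$ bits of state, where $b$ is read as $1$ for gradient updates. The first sweep starts from $v_0=0$ and $R=2$.

Run sweeps in layers $\lceil L/2\rceil,\lceil L/2\rceil+2,\dots$. There are at least $L/4$ of them. It therefore suffices to fit a sweep into the state with
$$K\log(1/\alpha)\ge\frac cD\min\{N(1+\theta),S\}.\tag{8}$$
Fix a small absolute constant $c_0\le1/16$, and then take the constant in $S\ge CD\log D$ large enough. Set $b=\lfloor c_0\min\{\theta,S/D\}\rfloor$.

*Case 1: $b<b_0$.* Since $S/D$ is large, $\theta=O(1)$. Use gradient updates with
$$K=\min\{\lfloor N/(2D)\rfloor,\ \lfloor c_0S/D\rfloor\}.$$
Then $K\ge1$, a sweep fits in $S$ bits, and (8) holds. Also $K=O(D)$, because $S\le\theta D^2$.

*Case 2: $b\ge b_0$.* Now $\theta\ge1$. Use refinement updates with
$$K=\min\{\lfloor N/(2D)\rfloor,\ \lfloor c_0S/(Db)\rfloor\}.$$
Then $1\le K\le2\max\{D/L,1\}$, and a sweep fits in $S/2$ bits. Moreover, $Kb\ge c\min\{N\theta/D,S/D\}$, which gives (8).

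It remains to deliver $\tilde X$ to the last position of each block. Its encoding has
$$2D^2(b+5)\le4c_0LS\le LS/4$$
bits. Divide it into $\lceil L/2\rceil$ pieces. In each of the first $\lceil L/2\rceil$ layers, the forward scan collects one piece in the unused half of the state. This half is cleared at every block boundary, so all blocks are served by the same scans.

The last piece arrives during the first sweep, together with the residuals. Thus $\tilde X$ is available when it is first needed, even if $L=1$. ∎

### D.3. Cache construction

*Proof of Theorem 4.2.* Use one block, and set $b=\lfloor c_0LB/D\rfloor$. The assumption on $B$ gives $b\ge b_0$.

Each position of the block publishes its rounded row during the first $\lceil L/2\rceil$ layers. The row takes $(b+5)D\le2c_0LB$ bits, so half of the position's cache suffices.

Start from $v=0$ and $R=2$. In every layer from $\lceil L/2\rceil$ onward, each position of the block also publishes its rounded residual. Since $L\le D$, we have $b\le c_0B$, so the residual takes $O(b+\log D)\le B/2$ bits. After that layer, every position and the readout perform the same refinement update.

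There are at least $L/2$ updates. The final error is therefore at most $2\cdot2^{-bL/4}\le2e^{-cL^2B/D}$. ∎
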